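# Optimal bounds for relative-error unateness testing

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to constant factors, the cost of testing unateness of a sparse Boolean function $f:\{0,1\}^n\to\{0,1\}$ with relative error $\varepsilon$. Let $N=|f^{-1}(1)|$. Chen, Palit, Peshawaria, Pires, Servedio and Zhang gave one-sided testers that use $\tilde O(\log(N)/\varepsilon)$ samples and queries. The best known adaptive lower bound is $\Omega((\log N)^{1-c})$ for every constant $c>0$.

We give a one-sided adaptive tester that is not told $N$ and uses $O(\log(N)/\varepsilon)$ samples and queries. Given $N$, a two-sided non-adaptive tester achieves the same bound for $\varepsilon\ge(\log N)^{-0.99}$. We prove a matching lower bound for all testers.

In contrast, the complexity of testers that are both one-sided and non-adaptive is $\Theta(\log(N)\log\log(N)/\varepsilon)$. This lower bound also applies in the standard model, where it improves $\Omega(n/\log n)$ to the optimal $\Omega(n\log(n)/\varepsilon)$.

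## 1 Introduction

A Boolean function is *unate* if it can be made monotone by negating some of its variables. Unateness testing began with Goldreich et al. [GGLRS00]. In the standard model, at constant distance, its adaptive query complexity is $\tilde\Theta(n^{2/3})$ [CWX17, CW19]. For one-sided non-adaptive testers the known bounds are $O(n\log n)$ [CS16, BCPRS20] and $\Omega(n/\log n)$ [BCPRS17]. A non-adaptive $\Omega(n\log n)$ lower bound is known for real-valued functions [BCPRS20].

**This work: the exact relative-error complexity.** Chen et al. [CDH+25] introduced the relative-error model to study functions with few satisfying assignments. Distance from the tested function $f$ is measured by
$$\mathsf{reldist}(f,g)=\frac{|f^{-1}(1)\,\triangle\, g^{-1}(1)|}{N},\qquad N=|f^{-1}(1)|.$$
The tester may query $f$ and may draw uniform samples from $f^{-1}(1)$. We refer to both operations as *calls*.

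Chen, Palit, Peshawaria, Pires, Servedio and Zhang [CPP+26] gave two one-sided unateness testers in this model. One is non-adaptive and is given $N$; the other is adaptive and is not. Both make $O\big(\frac{\log N}{\varepsilon}\log\frac{\log N}{\varepsilon}\big)$ calls. At constant $\varepsilon$ they proved lower bounds of $\tilde\Omega(\log N)$ for non-adaptive testers and $\tilde\Omega((\log N)^{2/3})$ for adaptive ones, and they asked for the adaptive complexity. Chen, Chen, Cui, Pires and Stockwell [CCCPS25] then proved an adaptive lower bound of $\Omega((\log N)^{1-c})$ for each $c>0$, at a distance that depends on $c$.

These results leave open the dependence on $\varepsilon$, a factor $(\log N)^{o(1)}$, and whether adaptivity or two-sided error helps at all.

### 1.1 Our results

**Upper bounds.** Our non-adaptive testers need only an upper bound $\hat N\ge\max(N,4)$.

**Theorem 1 (One-sided non-adaptive tester).** Given $\hat N$, unateness can be tested with relative error $\varepsilon$ by a one-sided non-adaptive tester making $O(\log(\hat N)\log\log(\hat N)/\varepsilon)$ calls.

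**Theorem 2 (Two-sided non-adaptive tester).** Fix $\gamma\in(0,1)$. Given $\hat N$ and $\varepsilon\ge(\log \hat N)^{\gamma-1}$, unateness can be tested with relative error $\varepsilon$ by a two-sided non-adaptive tester making $O_\gamma(\log(\hat N)/\varepsilon)$ calls.

The next result strengthens the main theorem of [CPP+26].

**Theorem 3 (One-sided adaptive tester, unknown $N$).** Unateness can be tested with relative error $\varepsilon$ by a one-sided adaptive tester that has no information about $N$. For every $f$ and every $\delta>0$, with probability at least $1-\delta$ it makes
$$O\big(\log(N)/\varepsilon+\log(1/\delta)\big)$$
calls. The tester does not depend on $\delta$.

**Lower bounds.** As in the earlier lower bounds, $N$ is now a sufficiently large parameter given to the tester, which must be correct only when $|f^{-1}(1)|=\Theta(N)$.

**Theorem 4 (One-sided non-adaptive lower bound).** There is an $\varepsilon_0>0$ such that, for $N\le 2^n$ and $2^{-\sqrt{\log N}/4}\le\varepsilon\le\varepsilon_0$, every one-sided non-adaptive relative-error unateness tester makes $\Omega(\log(N)\log\log(N)/\varepsilon)$ calls.

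**Theorem 5 (Adaptive lower bound).** For each $\alpha\in(0,1)$ there is an $\varepsilon_0>0$ such that, for $N\le2^{\alpha n}$ and $N^{-1/3}\le\varepsilon\le\varepsilon_0$, every relative-error unateness tester makes $\Omega_\alpha(\log(N)/\varepsilon)$ calls. This includes adaptive two-sided testers.

The proof of Theorem 4 also closes the $\log^2 n$ gap left in [BCPRS17].

**Corollary 6 (Standard model).** For $2^{-\sqrt n/4}\le\varepsilon\le\varepsilon_0$, one-sided non-adaptive testing of Boolean unateness in the standard model has query complexity $\Theta(n\log(n)/\varepsilon)$.

### 1.2 Discussion

For $N\le 2^{\alpha n}$ and $(\log N)^{\gamma-1}\le\varepsilon\le\varepsilon_0$, the theorems settle all four versions of the problem.

| | One-sided | Two-sided |
|---|---|---|
| Adaptive | $\Theta(\log(N)/\varepsilon)$ | $\Theta(\log(N)/\varepsilon)$ |
| Non-adaptive | $\Theta(\log(N)\log\log(N)/\varepsilon)$ | $\Theta(\log(N)/\varepsilon)$ |

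Thus adaptivity and two-sided error each save a factor $\log\log N$, and having both saves nothing more.

Two regimes are not settled here. For $\varepsilon\le(\log N)^{-1+o(1)}$, our bounds in the two-sided non-adaptive case differ by a factor $\log\log N$; the other three entries hold down to $\varepsilon=2^{-\sqrt{\log N}/4}$. Also, Theorem 5 does not cover $N=2^{n-o(n)}$. Some restriction on $N$ is necessary, because at constant density and distance the tester of [CW19] makes $\tilde O(n^{2/3})$ queries.

## 2 Techniques

### 2.1 Upper bounds

We keep the general plan of [CPP+26]. First find a Hamming ball of radius $M=O(\log N)$ containing almost all satisfying assignments. Then all coordinates outside a *core* of size $O(M)$ are strongly biased, and a simple edge test handles them. Our three testers differ mainly in how they treat the core.

**The known-$N$ testers.** The core may contain a few coordinates with many violations, or many coordinates with few. The testers of [CS16, BCPRS20, CPP+26] try all dyadic scales, following Levin's work investment strategy. Only $O(\log M)$ scales are needed, which gives Theorem 1.

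For Theorem 2 we use a constant number of scales, spaced by a factor $K=M^{\Omega(1)}$. These suffice for coordinates in which one orientation is $K$ times as common as the other. Coordinates with noticeable bias can be oriented from samples. The remaining coordinates have small total influence, so we test them in groups, looking for subcubes on which $f$ is close to a literal. The analysis uses the persistence idea and the robust isoperimetric inequality of [KMS18].

**The unknown-$N$ tester.** On the core we run the adaptive test of [BCPRS20]. The difficulty is that the observed radius may be far larger than $\log N$. We must then find a violation quickly, without knowing $N$.

We walk two distant satisfying assignments toward each other, taking their differing coordinates in random order. If neither point can move, we have a violation. Otherwise the current pair of points determines the random set of coordinates processed so far. There are only $N^2$ pairs, so the walk is unlikely to last more than $O(\log N)$ steps. This walk extends the single-coordinate test CheckSamples of [CPP+26], and it makes their iterative estimation and preprocessing stages unnecessary.

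### 2.2 Lower bounds

For Theorem 4 we combine two known constructions. A Talagrand DNF divides the cube into cells, each carrying a literal or a constant [Tal96, BB16, CWX17]. The literals come from a hidden set of coordinates whose size is a random power of two, as in the real-valued bound of [BCPRS20].

The new ingredient bounds how many coordinates $p$ queries in one cell can examine. The distance-based argument of [BCPRS17] gives $O(p\log n)$. We obtain $O(p)$ in expectation by passing to the linear span of the differences of the queried points and intersecting it with a random orthant. The proof counts the essential constraints of a random cone, in the spirit of [CE67, HLW94].

For Theorem 5 we use the communication method of Blais, Brody and Matulef [BBM12]. Their hard instance for real-valued monotonicity is the Hamming weight perturbed by two parities. We threshold it far from the middle layer. There, as in the two-layer functions of [CDH+25], a few layers hold a constant fraction of the satisfying assignments, so the resulting Boolean function has constant relative distance. Combining $\Theta(1/\varepsilon)$ copies gives the dependence on $\varepsilon$.

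## 3 Preliminaries

### 3.1 Notation

Logarithms are base 2. For $x\in\{0,1\}^n$, let $|x|$ be its Hamming weight, and let $x^{(i)}$ and $x^{(S)}$ be $x$ with coordinate $i$, or all coordinates of $S$, flipped. Let $x\triangle y=\{i:x_i\ne y_i\}$ and $\Delta(x,y)=|x\triangle y|$.

We write $F=f^{-1}(1)$, and $x\sim F$ denotes a uniform sample. We assume $0<\varepsilon\le1$ and $N\ge2$, since functions with $N\le1$ are unate.

### 3.2 Relative-error testing

We call $f$ *$\varepsilon$-far* if $\mathsf{reldist}(f,g)\ge\varepsilon$ for all unate $g$. A tester must accept unate functions and reject $\varepsilon$-far functions, each with probability at least $2/3$. It is *one-sided* if it never rejects a unate function. It is *non-adaptive* if it first draws its samples and then chooses all its queries as a function of those samples and its coins.

### 3.3 Monotonicity and unateness

For $b\in\{0,1\}$, let $\mathsf{Edge}_i^b(f)$ be the set of edges $\{x,x^{(i)}\}$ with $f(x)=1$, $f(x^{(i)})=0$ and $x_i=b$. A *violation* consists of an edge of $\mathsf{Edge}_i^0(f)$ and an edge of $\mathsf{Edge}_i^1(f)$ for the same $i$. A function is unate exactly when it has no violation.

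Let $\beta_i=\mathbb E_{x\sim F}[2x_i-1]$. Set $d_i=1$ if $\beta_i\ge0$ and $d_i=0$ otherwise, and define
$$a_i=|\mathsf{Edge}_i^{d_i}(f)|/N,\qquad \mu_i=|\mathsf{Edge}_i^{1-d_i}(f)|/N .$$
Edges in direction $i$ with both endpoints in $F$ contribute nothing to $\beta_i$. Hence
$$a_i-\mu_i=|\beta_i|. \tag{1}$$
A *probe* in direction $i$ draws $x\sim F$ and queries $x^{(i)}$. It finds each bichromatic edge in that direction with probability $1/N$.

For $o\in\{0,1\}^n$, the *$o$-bad* edges of a function $h$ are those in $\bigcup_i\mathsf{Edge}_i^{1-o_i}(h)$. Let $\Delta_o(h)$ be the least number of values of $h$ that must be changed to leave no $o$-bad edge. Negating variables turns two known results on monotonicity into the following statements.

**Fact 7 ([GGLRS00]).** Every Boolean $h$ has at least $\Delta_o(h)/2$ edges that are $o$-bad.

**Fact 8 ([KMS18, PRW22]; see [BKR24, Theorem 1.2]).** There is an absolute constant $c_0\in(0,1]$ with the following property. Assign each $o$-bad edge of $h$ to one of its endpoints, and let $\mathrm{load}(z)$ count the edges assigned to $z$. Then $\sum_z\sqrt{\mathrm{load}(z)}\ge c_0\,\Delta_o(h)$.

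We also use an observation of [CPP+26].

**Fact 9.** If $f$ is unate, any two points of $F$ are at distance at most $2\log N$.

Indeed, if $f$ has no $o$-bad edge and $x\in F$, the whole subcube between $x$ and $o$ lies in $F$. So $\Delta(x,o)\le\log N$.

### 3.4 Truncated functions

Let $c\in\{0,1\}^n$ and let $M\ge2$ be an integer. The pair $(c,M)$ is *good* if $\Pr_{x\sim F}[\Delta(x,c)>M]\le\varepsilon/10$. A triple $(c,M,U)$ is *good* if, in addition, the *core* $U\subseteq[n]$ has size at most $10M$ and contains every $i$ with $\Pr_{x\sim F}[x_i\ne c_i]\ge1/4$. By (1), every $i\notin U$ then has $d_i=c_i$ and $a_i>1/2$.

Given a good triple, define
$$h(x)=\begin{cases}f(x)&\text{if }|(x\triangle c)\setminus U|\le M,\\0&\text{otherwise,}\end{cases}\qquad\quad \nu=\frac1N\sum_{i\notin U}|\mathsf{Edge}_i^{1-d_i}(h)|.$$

**Lemma 10.** Let $(c,M,U)$ be good.

1. $\mathsf{Edge}_i^b(h)\subseteq\mathsf{Edge}_i^b(f)$ whenever $i\in U$, and also when $i\notin U$ and $b=1-d_i$.
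2. If $f$ is $\varepsilon$-far, then $\Delta_o(h)\ge0.9\varepsilon N$ for every $o$.
3. If $f$ is $\varepsilon$-far, then $\nu\ge\varepsilon/5$ or $\sum_{i\in U}\mu_i\ge\varepsilon/5$.

*Proof.* In item 1, let $x$ be the endpoint with $h(x)=1$. In both cases, flipping $i$ does not increase $|(x\triangle c)\setminus U|$. So $h=f$ at both endpoints.

Item 2 holds because $h$ and $f$ differ on at most $\varepsilon N/10$ points. Fact 7 with $o=d$ then gives $\nu+\sum_{i\in U}\mu_i\ge0.45\varepsilon$, which implies item 3. ∎

## 4 Useful subroutines

### 4.1 Finding a good triple

**Lemma 11.** Fix $c$, and let $D$ be the largest distance from $c$ among $\lceil30/\varepsilon\rceil$ samples. With probability at least $0.95$, the pair $(c,M)$ is good for all $M\ge\max(2,D)$.

*Proof.* Let $D^*$ be the least integer with $\Pr_{x\sim F}[\Delta(x,c)>D^*]\le\varepsilon/10$. A sample has distance at least $D^*$ with probability greater than $\varepsilon/10$. So $\Pr[D<D^*]\le e^{-3}<0.05$. ∎

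> **FindCore$(c,M)$.** Draw $s=\lceil200\ln(700M)\rceil$ samples and discard those at distance more than $M$ from $c$. Return the set $U$ of coordinates on which at least $s/10$ of the remaining samples differ from $c$.

**Lemma 12.** FindCore always returns a set of size at most $10M$. If $(c,M)$ is good, then $(c,M,U)$ is good with probability at least $0.99$.

*Proof.* The retained samples have at most $sM$ disagreements with $c$ in total, which gives the size bound.

If $\Pr[x_i\ne c_i]\ge1/4$, then $\Pr[x_i\ne c_i\text{ and }\Delta(x,c)\le M]\ge0.15$. The latter probabilities sum to at most $M$, so there are at most $7M$ such coordinates. By Hoeffding's inequality, each is missed with probability at most $e^{-s/200}\le1/(700M)$. ∎

### 4.2 Testing outside the core

The next procedure is a variant of BiasedTest from [CPP+26].

> **OuterTest$(\eta)$.** Repeat $\lceil10M/\eta\rceil$ times. Draw $x,y\sim F$. If $(x\triangle c)\setminus U$ is nonempty, choose $i$ uniformly from it and query $x^{(i)}$ and $y^{(i)}$. Reject if $x_i\ne y_i$ and both answers are $0$.

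**Lemma 13.** OuterTest rejects only on finding a violation. If the triple is good and $\nu\ge\eta$, it rejects with probability at least $0.99$.

*Proof.* The first statement is immediate. Each of the $\nu N$ edges counted by $\nu$ is selected as $\{x,x^{(i)}\}$ with probability at least $1/(NM)$. By Lemma 10, it lies in $\mathsf{Edge}_i^{1-d_i}(f)$. Independently, $y$ supplies an edge of $\mathsf{Edge}_i^{d_i}(f)$ with probability $a_i>1/2$. So each repetition rejects with probability at least $\eta/(2M)$, and all fail with probability at most $e^{-5}$. ∎

### 4.3 Dividing work among scales

Suppose we have $g$ *arms*, at each of which we can run independent *trials*. A *batch* is a set of trials at one arm, and it either succeeds or fails. Let $K\ge2$ be an integer and $\eta\in(0,1]$.

> **Schedule$(K,\eta)$.** Put $J=\lceil\log_Kg\rceil$ and $w_j=K^j\lceil2/\eta\rceil$. In each of 50 rounds, for every arm and every $j\in\{0,\dots,J\}$, independently with probability $K^{-j}$, plan a batch of $w_j$ trials at that arm. Run the planned batches, unless they contain more than $5000\,g(J+1)w_0$ trials in total. (If there are no arms, do nothing.)

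**Lemma 14.** Schedule runs $O(g(1+\log_Kg)/\eta)$ trials. Suppose the arms have weights $\xi_i\ge0$ with $\sum_i\xi_i\ge\eta$. Suppose also that, whenever $w\xi_i\ge1/K$, a batch of $w$ trials at arm $i$ succeeds with probability at least $\frac1{10}\min(1,w\xi_i)$. Then some batch succeeds with probability at least $0.98$.

*Proof.* The expected number of planned trials is $50g(J+1)w_0$, so the cap is exceeded with probability at most $0.01$. We may now ignore the cap.

The arms with $\xi_i\ge\eta/(2g)$ have total weight at least $\eta/2$. Each of them has $w_J\xi_i\ge1$, so there is a least $j$ with $w_j\xi_i\ge1/K$. If $j\ge1$, minimality gives $w_j\xi_i<1$. Whether $j=0$ or $j\ge1$, a given round therefore plans a successful batch at this arm with probability at least
$$K^{-j}\cdot\tfrac1{10}\min(1,w_j\xi_i)=\tfrac1{10}\min(1,w_0\xi_i).$$
These events are independent. In each round their probabilities sum to at least $\frac1{10}\min(1,w_0\eta/2)=\frac1{10}$. All 50 rounds fail with probability at most $e^{-5}<0.01$. ∎

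> **ScaleTest$(K,\eta)$.** Run Schedule$(K,\eta)$ with the coordinates of $U$ as arms. A trial at $i$ consists of two probes in direction $i$. A batch succeeds if it finds a violation, and in that case we reject.

**Lemma 15.** ScaleTest makes $O(M(1+\log_KM)/\eta)$ calls. If $\sum_{i\in U}\min(\mu_i,a_i/K)\ge\eta$, it rejects with probability at least $0.98$.

*Proof.* Take $\xi_i=\min(\mu_i,a_i/K)$. If $w\xi_i\ge1/K$, then $wa_i\ge1$. Split the probes of a batch into two halves. The first half finds an edge of $\mathsf{Edge}_i^{d_i}(f)$ and the second an edge of $\mathsf{Edge}_i^{1-d_i}(f)$ with probability at least
$$(1-e^{-1})(1-e^{-w\xi_i})\ge(1-e^{-1})^2\min(1,w\xi_i).$$
Apply Lemma 14. ∎

## 5 Testing when $N$ is known

Both testers in this section set $M=\lceil2\log\hat N\rceil$ and begin as follows.

> **Phase 1.** Draw $c\sim F$ and $\lceil30/\varepsilon\rceil$ further samples. Reject if one of them is at distance more than $M$ from $c$.
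>
> **Phase 2.** Let $U=\text{FindCore}(c,M)$.

By Fact 9, these phases never reject a unate function. By Lemmas 11 and 12, with probability at least $0.94$ they either reject or produce a good triple.

Each tester then runs its own Phase 3, and accepts if it has not rejected. The number of samples will be bounded in advance in terms of $M$ and $\varepsilon$, and no query will depend on the answer to another. So both testers are non-adaptive.

### 5.1 One-sided error: Proof of Theorem 1

In Phase 3, run OuterTest$(\varepsilon/5)$ and ScaleTest$(2,\varepsilon/10)$. The total cost is $O(M\log(M)/\varepsilon)$, and a unate function is never rejected.

Suppose $f$ is $\varepsilon$-far and the triple is good. By (1), $\min(\mu_i,a_i/2)\ge\mu_i/2$. So Lemma 10 shows that the hypothesis of Lemma 13 or Lemma 15 holds. Overall, the tester rejects with probability at least $0.92$. ∎

### 5.2 Two-sided error: Proof of Theorem 2

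We may assume that $M$ is large in terms of $\gamma$, since otherwise Theorem 1 suffices. Asymptotic notation refers to $M\to\infty$ with $\gamma$ fixed. Set
$$K=\lceil M^{\gamma/5}\rceil,\qquad g=\lceil M/K\rceil,\qquad \tau=\sqrt{\frac{8\varepsilon\ln M}{M}},\qquad \eta=\frac{c_0\varepsilon}{10}.$$
Since $\varepsilon\ge M^{\gamma-1}$, we have $M\tau\ge M^{\gamma/2}$ and $\tau/\eta=O(M^{-\gamma/2}\sqrt{\ln M})$. Therefore
$$K\eta\le M\tau\qquad\text{and}\qquad K^2\tau=o(\eta). \tag{2}$$

A *subcube trial* on $G\subseteq U$ draws $x\sim F$ and queries $\lceil100\ln M\rceil$ independent uniform points of the subcube $\{x^{(S)}:S\subseteq G\}$. For $i\in G$ and $b\in\{0,1\}$, it *reports* $(i,b)$ if $f(y)$ equals the literal $\mathbf 1[y_i=b]$ on at least a $0.7$ fraction of the queried points $y$.

> **Phase 3.**
>
> (a) Run OuterTest$(\eta)$ and ScaleTest$(K,\eta)$.
>
> (b) Use $\lceil M/\varepsilon\rceil$ samples to compute empirical estimates $\hat\beta_i$ of $\beta_i$ for $i\in U$. Let $W=\{i\in U:|\hat\beta_i|\le\tau\}$. Make $\lceil5/\eta\rceil$ probes in each direction $i\in U\setminus W$. Reject on finding an edge of $\mathsf{Edge}^0_i(f)$ when $\hat\beta_i>0$, or of $\mathsf{Edge}^1_i(f)$ when $\hat\beta_i<0$.
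>
> (c) Place each $i\in W$ in one of $g$ groups, uniformly and independently. Run Schedule$(2,\eta/(100\sqrt K))$ with the groups as arms, using subcube trials. A batch succeeds if it reports both $(i,0)$ and $(i,1)$ for some $i$, and in that case we reject.

By Hoeffding's inequality, with probability at least $1-20M^{-3}$ we have $|\hat\beta_i-\beta_i|\le\tau$ for all $i\in U$. We condition on this event. Then $|\beta_i|\le2\tau$ for $i\in W$. For $i\in U\setminus W$, the value $\beta_i$ is nonzero and has the sign of $\hat\beta_i$. So step (b) rejects exactly when it finds an edge of $\mathsf{Edge}_i^{1-d_i}(f)$.

#### Query complexity

Steps (a) and (b) make $O(M/\varepsilon)$ calls, because $\log_KM=O(1)$. Step (c) makes
$$O\big(g\sqrt K\log^2(M)/\varepsilon\big)=O\big(M\log^2(M)/(\varepsilon\sqrt K)\big)=O(M/\varepsilon)$$
calls.

#### Completeness

Let $f$ be unate. Step (a) never rejects. For $i\in U\setminus W$, equation (1) gives $a_i>0$. Hence $\mu_i=0$, and step (b) does not reject.

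For every $i$ there is a $b$ with $\mathsf{Edge}_i^b(f)=\emptyset$. For this $b$, the function agrees with $\mathbf 1[y_i=b]$ on at most one endpoint of each edge in direction $i$. It thus agrees on at most half of any subcube in which $i$ is free. By Hoeffding's inequality, a trial reports $(i,b)$ with probability at most $M^{-8}$. There are $O(M^2)$ trials and at most $10M$ coordinates, so step (c) rejects with probability $o(1)$.

#### Soundness

Let $f$ be $\varepsilon$-far and let the triple be good. If any of the inequalities
$$\nu<\eta,\qquad \sum_{i\in U}\min(\mu_i,a_i/K)<\eta,\qquad \sum_{i\in U\setminus W}\mu_i<\eta \tag{3}$$
fails, the tester rejects with probability at least $0.98$. For the first two this follows from Lemmas 13 and 15. For the third, step (b) fails to reject with probability at most $\prod_{i\in U\setminus W}(1-\mu_i)^{5/\eta}\le e^{-5}$. So assume (3).

Let $W'=\{i\in W:a_i<K\mu_i\}$. The middle inequality of (3), together with $\mu_i\le a_i$, gives
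$$\sum_{i\in W\setminus W'}\mu_i<\eta,\qquad \sum_{i\in W'}(a_i+\mu_i)\le2K\eta,\qquad \sum_{i\in W}\mu_i\le K\eta. \tag{4}$$
By (1) and (2),
$$\sum_{i\in W}(a_i+\mu_i)=\sum_{i\in W}(|\beta_i|+2\mu_i)\le22M\tau. \tag{5}$$

Let $i\in W$ lie in the group $G$. A point $z\in\{0,1\}^n$ is *unstable for $i$* if $f(z^{(S)})\ne f(z)$ for more than a tenth of the sets $S\subseteq G\setminus\{i\}$. An edge in direction $i$ is *stable* if neither endpoint is unstable for $i$.

Let $\deg(z)$ count the $i\in W'$ with $f(z)\ne f(z^{(i)})$. Let $u(z)$ count those among them for which $z$ is unstable.

**Claim 16.** With probability $1-o(1)$ over the choice of groups, every group has size at most $20K$, and $\sum_z\sqrt{u(z)}\le\eta N$.

*Proof.* Each group has expected size at most $10K$. By a Chernoff bound, the size condition fails with probability at most $ge^{-10K/3}=o(1)$.

Let $T\subseteq W$ contain each coordinate independently with probability $1/(2g)$, and put $\phi(z)=\Pr[f(z^{(T)})\ne f(z)]$. Exactly $2N(a_i+\mu_i)$ points are sensitive to coordinate $i$. Flipping the coordinates of $T$ one at a time and using (5), we get
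$$\sum_z\phi(z)\le\frac1{2g}\sum_{i\in W}2N(a_i+\mu_i)\le22NK\tau .$$

When the groups are random, a uniform subset of $G\setminus\{i\}$ is distributed as $T$ conditioned on $i\notin T$. That event has probability at least $1/2$. By Markov's inequality, $z$ is unstable for $i$ with probability at most $20\phi(z)$. So $\mathbb E[u(z)]\le20\phi(z)\deg(z)$.

By (4), $\sum_z\deg(z)\le4NK\eta$. Jensen's inequality and Cauchy–Schwarz now give
$$\mathbb E\sum_z\sqrt{u(z)}\le\Big(20\sum_z\phi(z)\Big)^{1/2}\Big(\sum_z\deg(z)\Big)^{1/2}=O\big(N\sqrt{K^2\tau\eta}\big).$$
This is $o(\eta N)$ by (2), and Markov's inequality finishes the proof. ∎

Fix groups as in Claim 16. For $i\in W'$, let $\pi_i^bN$ be the number of stable edges in $\mathsf{Edge}_i^b(f)$, and let $\pi_i=\min(\pi_i^0,\pi_i^1)$. Put $\pi_i=0$ for $i\notin W'$.

**Claim 17.** $\sum_i\pi_i\ge\eta$.

*Proof.* For $i\in W'$ choose $o_i$ with $\pi_i^{1-o_i}=\pi_i$. Put $o_i=d_i$ elsewhere. By Lemma 10, (3) and (4), the function $h$ has at most $3\eta N$ edges that are $o$-bad in directions outside $W'$.

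Its $o$-bad edges in directions of $W'$ are also $o$-bad for $f$, and at most $N\sum_i\pi_i$ of them are stable. Assign each unstable one to an endpoint that is unstable for its direction. Assign all other $o$-bad edges arbitrarily. Fact 8 and Lemma 10 yield
$$9\eta N\le\sum_z\sqrt{\mathrm{load}(z)}\le3\eta N+N\sum_i\pi_i+\sum_z\sqrt{u(z)}\le4\eta N+N\sum_i\pi_i .\qquad∎$$

**Claim 18.** Let $G$ be a group and $\pi(G)=\sum_{i\in G}\pi_i$. If $w\,\pi(G)\ge50\sqrt K$, a batch of $w$ subcube trials on $G$ succeeds with probability at least $1/10$.

*Proof.* Say that a trial has *type* $(i,b)$ if $f$ agrees with $\mathbf 1[y_i=b]$ on at least a $0.9$ fraction of its subcube. Distinct literals disagree on at least half of the subcube, so a trial has at most one type. It has type $(i,b)$ whenever its sample is the satisfying endpoint of a stable edge in $\mathsf{Edge}_i^b(f)$. So this type has probability at least $\pi_i$.

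First suppose the number of trials is Poisson with mean $\lambda=w/10$. Then the counts of the different types are independent. Both $(i,0)$ and $(i,1)$ occur with probability at least
$$(1-e^{-\lambda\pi_i})^2\ge\tfrac13\min(1,\lambda^2\pi_i^2).$$
By Cauchy–Schwarz, $\sum_{i\in G}\lambda^2\pi_i^2\ge\lambda^2\pi(G)^2/(20K)\ge1$. So a pair of opposite types occurs with probability at least $1-e^{-1/3}>0.28$.

The Poisson variable exceeds $w$ with probability at most $0.1$. Hence $w$ trials contain such a pair with probability at least $0.18$. Given its sample, each of the two trials fails to report its type with probability at most $M^{-8}$. ∎

Give group $G$ the weight $\pi(G)/(100\sqrt K)$. Claims 17 and 18 verify the hypotheses of Lemma 14 for the call to Schedule in step (c). That step therefore rejects with probability at least $0.98$. Including all earlier failure events, the tester rejects with probability at least $0.92-o(1)$. This proves Theorem 2. ∎

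## 6 Testing when $N$ is unknown

### 6.1 Merging two satisfying assignments

> **Merge$(x,y)$**, for $x,y\in F$. Take the coordinates of $x\triangle y$ in uniformly random order. For each coordinate $i$, perform the following step.
>
> - If $f(x^{(i)})=1$, replace $x$ by $x^{(i)}$.
> - Otherwise, if $f(y^{(i)})=1$, replace $y$ by $y^{(i)}$.
> - Otherwise, reject.

A step is *completed* if it does not reject.

**Lemma 19.** Merge rejects only on finding a violation. For every $f$ and every integer $t\ge0$, it completes at least $t$ steps with probability at most $2N^22^{-t/2}$.

*Proof.* Both points stay in $F$, and they differ in coordinate $i$ when $i$ is reached. So a rejection exhibits a violation.

Let $D$ be the initial distance. We may assume $t\le D$. Put $r=\lceil t/2\rceil$. After $r$ completed steps, the current points differ exactly on the unprocessed coordinates of the original set $x\triangle y$. Thus the set of the first $r$ coordinates is determined by a pair in $F\times F$. It follows that at most $N^2$ choices of this set allow $r$ steps to be completed.

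The set is uniformly distributed among $\binom Dr\ge\binom t{\lceil t/2\rceil}\ge2^{\lfloor t/2\rfloor}$ possibilities, which gives the bound. ∎

### 6.2 Proof of Theorem 3

> **Phase 1.** Draw $c\sim F$ and $\lceil30/\varepsilon\rceil$ further samples. Let $z$ be one farthest from $c$. Put $D=\Delta(c,z)$ and $M=\max(2,D)$. Run Merge$(c,z)$ independently $\lceil1/\varepsilon\rceil$ times, each time from the original points.
>
> **Phase 2.** Let $U=\text{FindCore}(c,M)$.
>
> **Phase 3.** Run OuterTest$(\varepsilon/5)$. Then, for each $i\in U$, perform the following experiment $\lceil25/\varepsilon\rceil$ times. Probe direction $i$. If the edge found is bichromatic, keep probing until a bichromatic edge is found again, and reject if the two form a violation. Abandon the experiments if they need more than $200|U|\lceil25/\varepsilon\rceil$ probes in total.
>
> Accept if no step has rejected.

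The experiment in Phase 3 is the adaptive test of [BCPRS20], with probes in place of uniform edges.

#### Query complexity

Let $T$ be the total number of completed steps of Merge. Phase 1 makes $O(T+1/\varepsilon)$ calls. Phases 2 and 3 make $O(M/\varepsilon)$ calls, and they are reached only if $T=D\lceil1/\varepsilon\rceil$. So the total is always $O(T+1/\varepsilon)$.

Fix $c$ and $z$. If $D<8\log N+4$, then $T=O(\log(N)/\varepsilon)$. Otherwise, by Lemma 19, a whole run of Merge is completed with probability at most $2N^22^{-D/2}\le2^{-D/4}$. Writing $t=jD+r$ with $0\le r<D$, we get
$$\Pr[T\ge t]\le2^{-jD/4}\cdot2N^22^{-r/2}\le2N^22^{-t/4}.$$
So in this case $T=O(\log N+\log(1/\delta))$ with probability at least $1-\delta$.

#### Completeness

The tester rejects only after finding a violation.

#### Soundness

Let $f$ be $\varepsilon$-far. With probability at least $0.94$, the tester rejects in Phase 1 or reaches Phase 3 with a good triple. If $\nu\ge\varepsilon/5$, Lemma 13 applies. Otherwise Lemma 10 gives $\sum_{i\in U}\mu_i\ge\varepsilon/5$.

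First ignore the cap on probes. If $a_i+\mu_i>0$, an experiment in direction $i$ rejects with probability $2a_i\mu_i/(a_i+\mu_i)\ge\mu_i$. So all experiments fail with probability at most $e^{-5}$.

An experiment continues past its first probe with probability $a_i+\mu_i$, and then makes $1/(a_i+\mu_i)$ more probes in expectation. Its expected number of probes is thus at most 2, and the cap is exceeded with probability at most $0.01$. Overall, the tester rejects with probability at least $0.92$. ∎

## 7 Lower bounds

It suffices to construct hard functions on $n'\le n$ variables. To pass to $n$ variables, take the conjunction with all the remaining variables. This preserves unateness and the number of satisfying assignments. It cannot decrease relative distance from unateness, because restrictions of unate functions are unate. Each call to the extended function can be simulated by at most one call to the original, without adding adaptivity.

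### 7.1 One-sided non-adaptive testers: Proof of Theorem 4

#### 7.1.1 A lemma on random cones

**Fact 20 ([HLW94]).** If $\mathcal A\subseteq\{-1,1\}^D$ has VC dimension at most $p$, then at most $p|\mathcal A|$ hypercube edges have both endpoints in $\mathcal A$.

For a subspace $V\subseteq\mathbb R^m$ and $s\in\{-1,0,1\}^m$, define the cone
$$\mathcal K(s)=\{v\in V: s_jv_j\ge0\text{ for all }j\}.$$
Let $\mathrm{supp}\,\mathcal K(s)$ be the set of coordinates on which some vector of the cone is nonzero, and put
$$C_V(s)=\{i\in\mathrm{supp}\,\mathcal K(s): s_i=0\}.$$

**Lemma 21.** For uniform $s\in\{-1,0,1\}^m$, we have $\mathbb E|C_V(s)|\le4\dim V$.

*Proof.* Let $p=\dim V$. Write $s^{i\leftarrow b}$ for $s$ with entry $i$ replaced by $b$. Call $i$ *essential* for $s$ if $\mathcal K(s^{i\leftarrow0})\ne\mathcal K(s)$.

If $i\in C_V(s)$, then $i$ is essential for $s^{i\leftarrow1}$ or for $s^{i\leftarrow-1}$. Conditioning on all entries but the $i$-th gives $\Pr[i\in C_V(s)]\le\Pr[i\text{ is essential}]$. So it suffices to bound the expected number of essential coordinates by $4p$.

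*Essential coordinates outside the support.* Fix $s$, and view $\ell_j(v)=s_jv_j$ as a linear functional on $V$. Let $Z$ be the complement of $\mathrm{supp}\,\mathcal K(s)$. Choose $B\subseteq Z$ indexing a basis of $\mathrm{span}\{\ell_j:j\in Z\}$, so that $|B|\le p$.

The functional $-\sum_{j\in B}\ell_j$ vanishes on $\mathcal K(s)$. By Farkas' lemma and Carathéodory's theorem for cones, it is a nonnegative combination of $\{\ell_j:j\in B'\}$ for some $B'\subseteq[m]$ with $|B'|\le p$.

Suppose $v\in V$ satisfies the constraints indexed by $B\cup B'$. Then $\sum_{j\in B}\ell_j(v)\le0$, and each summand is nonnegative. Hence $\ell_j(v)=0$ for all $j\in B$, and so for all $j\in Z$. No coordinate of $Z\setminus(B\cup B')$ is therefore essential. At most $2p$ essential coordinates lie outside the support.

*Essential coordinates inside the support.* Let $i\in\mathrm{supp}\,\mathcal K(s)$ be essential. Then $\mathcal K_0=\mathcal K(s^{i\leftarrow0})$ contains vectors $v^+$ and $v^-$ with $v^+_i>0>v^-_i$.

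Let $u\in\mathcal K_0$ have $u_j\ne0$. For all sufficiently large $t$, the vector $u+tv^{\pm}$ lies in $\mathcal K(s^{i\leftarrow\pm1})$ and is nonzero at $j$. So both cones $\mathcal K(s^{i\leftarrow\pm1})$ have the same support as $\mathcal K_0$. In particular, negating $s_i$ preserves the support.

Put two vectors $s,s'$ in the same class if they have the same zero entries, their cones have the same support $S$, and they agree outside $S$. Identify a class with a set $\mathcal A\subseteq\{-1,1\}^D$, where $D=\{j\in S:s_j\ne0\}$. By the previous paragraph, the number of essential coordinates in the support is at most the degree of $s$ in the subgraph of the hypercube induced by $\mathcal A$.

Each $s\in\mathcal A$ is the sign pattern on $D$ of a vector of $V$. To obtain one, add up, over $j\in D$, a vector of $\mathcal K(s)$ that is nonzero at $j$. Now let $I\subseteq D$ with $|I|>p$. Some nontrivial relation $\sum_{j\in I}c_jv_j=0$ holds on $V$. No member of $\mathcal A$ can agree with $\mathrm{sign}(c_j)$ on all $j$ with $c_j\ne0$, so $I$ is not shattered.

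Thus $\mathcal A$ has VC dimension at most $p$. By Fact 20, its average degree is at most $2p$. Averaging over classes and adding the first case gives $4p$. ∎

#### 7.1.2 The hard distribution

Let $m=\lfloor(\log N-1)/2\rfloor$, $w=\lfloor\sqrt m\rfloor$ and $L=2^w$. There are monotone conjunctions $T_1,\dots,T_L$, each of $w$ distinct variables, such that a constant fraction of $x\in\{0,1\}^m$ satisfy exactly one of them.

To see this, choose them independently at random. A point with $m/2\le|x|\le m/2+\sqrt m$ satisfies each with probability
$$\prod_{j=0}^{w-1}\frac{|x|-j}{m-j}=\Theta(1/L),$$
so it satisfies exactly one with constant probability. Such points form a constant fraction of the cube. Fix a choice that achieves at least the expectation.

Our functions have inputs $(z,x,y)\in\{0,1\}\times\{0,1\}^m\times\{0,1\}^m$. *Cell $\ell$* consists of the inputs where $z=0$ and $x$ satisfies only $T_\ell$. Each cell has measure at most $2^{-w}$, and their total measure is $\lambda=\Omega(1)$.

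Given Boolean functions $H=(h_1,\dots,h_L)$ on $\{0,1\}^m$, define
$$f_H(z,x,y)=\begin{cases}1&\text{if $z=1$ or $x$ satisfies at least two conjunctions},\\ h_\ell(y)&\text{in cell }\ell,\\0&\text{otherwise.}\end{cases}$$
This function is non-decreasing in $z$ and $x$, and $N/8\le|f_H^{-1}(1)|\le N$. It is unate if all the $h_\ell$ are monotone with respect to one common orientation.

Let $\kappa=8\varepsilon/\lambda$, which is at most 1 for small $\varepsilon_0$. Let $J=\lfloor\log(m/4)\rfloor$. Draw $H$ as follows.

1. Draw $s\in\{-1,0,1\}^m$ uniformly, conditioned on having at least $m/4$ zeros. The conditioning event has probability at least $1/2$.
2. Draw $k$ uniformly from $\{1,2,4,\dots,2^{J-1}\}$. Draw a uniform $k$-element subset $R$ of $\{i:s_i=0\}$.
3. Independently for each $\ell$, let $\iota_\ell$ be a uniform element of $R$ with probability $\kappa$, and $\bot$ otherwise.
4. Draw independent uniform bits $\sigma_\ell$. Set $h_\ell(y)=\sigma_\ell\oplus y_{\iota_\ell}$ if $\iota_\ell\ne\bot$, and $h_\ell(y)=\sigma_\ell$ otherwise.

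**Lemma 22.** With probability $1-o(1)$, the function $f_H$ differs from every unate function on at least an $\varepsilon$ fraction of all inputs. In particular, it is $\varepsilon$-far.

*Proof.* Fix $R$. For $i\in R$ and $b\in\{0,1\}$, let $\Lambda_{i,b}$ be the total measure of the cells with $(\iota_\ell,\sigma_\ell)=(i,b)$. Its mean is $\kappa\lambda/(2k)=4\varepsilon/k$, and its variance is at most $2^{-w}$ times its mean. By Chebyshev's inequality and a union bound, all $\Lambda_{i,b}$ are at least $2\varepsilon/k$, except with probability at most $2k^22^{-w}/\varepsilon=o(1)$.

Take any unate function. For each $i\in R$, there is a $b$ such that every edge in direction $i$ in the cells counted by $\Lambda_{i,b}$ has the wrong orientation for it. It must then disagree with $f_H$ on at least half of each of those cells. Different $i$ involve disjoint cells, so the total disagreement is at least $k\cdot\varepsilon/k=\varepsilon$. ∎

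#### 7.1.3 When a one-sided tester must accept

For a set $Q$ of inputs, let $Q_\ell$ be the set of $y$-parts of its points in cell $\ell$. Let
$$V_\ell=\mathrm{span}\{y'-y:y,y'\in Q_\ell\}\subseteq\mathbb R^m.$$
Call cell $\ell$ *exposed* if $\iota_\ell\in C_{V_\ell}(s)$. A *collision* is a pair of distinct exposed cells with the same value of $\iota$.

**Lemma 23.** If there is no collision, some unate function $f_{H'}$ agrees with $f_H$ on $Q$.

*Proof.* Define $\omega\in\{-1,1\}^m$ as follows. Put $\omega_j=s_j$ when $s_j\ne0$. For each exposed cell $\ell$, put $\omega_{\iota_\ell}=(-1)^{\sigma_\ell}$. Choose the other entries arbitrarily. This is consistent because there is no collision.

Write $y\preceq y'$ if $\omega_j(y'_j-y_j)\ge0$ for all $j$. For exposed $\ell$, the function $h_\ell$ is monotone in this order.

We claim that every $h_\ell$ is monotone on $Q_\ell$. Suppose $y\preceq y'$ lie in $Q_\ell$ and $h_\ell(y)\ne h_\ell(y')$. Then $\iota_\ell\ne\bot$, and $v=y'-y\in V_\ell$ is nonzero at $\iota_\ell$. Also $s_jv_j\ge0$ for every $j$, and $s_{\iota_\ell}=0$. So cell $\ell$ is exposed, and therefore $h_\ell(y)<h_\ell(y')$.

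Let $h'_\ell$ be the indicator of the upward closure of $\{y\in Q_\ell:h_\ell(y)=1\}$. By the claim, it agrees with $h_\ell$ on $Q_\ell$. All $h'_\ell$ are monotone with respect to $\omega$, so $f_{H'}$ is unate. ∎

Now let $Q$ consist of a tester's samples and queries. If there is no collision, the same execution has positive probability on $f_{H'}$, which is unate and satisfies the sparsity promise. So a one-sided tester can reject only when there is a collision.

#### 7.1.4 Bounding the probability of a collision

Consider a one-sided non-adaptive tester with at most $q$ samples and at most $q$ queries. We may assume $1\le q\le m\log(m)/\varepsilon$. The lower bound on $\varepsilon$ then gives $q^22^{-w}=o(1)$.

Generate the samples by drawing independent uniform inputs $u_1,u_2,\dots$ and keeping those that satisfy $f_H$. Call $P=(u_1,\dots,u_{100q})$ *typical* if at least $q$ of its points have $z=1$ and no two lie in the same cell. The first condition fails with probability at most $0.02$, by Markov's inequality for the waiting time. The second fails with probability at most $(100q)^22^{-w}=o(1)$. So $P$ is typical with probability at least $0.97$.

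Fix a typical $P$ and the tester's coins. For every value of $(s,k,R,\iota)$, the labels of the points of $P$ that lie in cells are independent uniform bits, because of the $\sigma_\ell$. The other labels do not depend on $H$. Hence the vector of labels is independent of $(s,k,R,\iota)$.

Fix these labels too. The samples are now determined, and by non-adaptivity so are the queries. Thus $Q$ is a fixed set of at most $2q$ points, while $(s,k,R,\iota)$ still has its original distribution.

Let $n_i$ be the number of cells $\ell$ with $i\in C_{V_\ell}(s)$. It depends only on $s$. By Lemma 21, with a factor 2 for the conditioning in step 1,
$$\mathbb E\sum_in_i\le8\sum_\ell\dim V_\ell\le16q. \tag{6}$$

Given $s$ and $k$, coordinate $i$ lies in $R$ with probability at most $4k/m$. If it does, each cell chooses it independently with probability $\kappa/k$. So
$$\Pr[\text{collision}\mid s,k]\le\sum_i\frac{4k}m\min\Big(1,\frac{(\kappa n_i)^2}{k^2}\Big)=\frac4m\sum_i\min\Big(k,\frac{(\kappa n_i)^2}k\Big).$$

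For any $a\ge0$, the sum of $\min(k,a^2/k)$ over powers of two $k$ is at most $4a$. Indeed, the terms with $k\le a$ and those with $k>a$ each form a geometric series with sum at most $2a$. Averaging over the $J$ values of $k$ and using (6), we obtain
$$\Pr[\text{collision}]\le\frac{16\kappa}{mJ}\,\mathbb E\sum_in_i\le\frac{256\,\kappa q}{mJ}.$$

The tester thus rejects with probability at most $0.03+256\kappa q/(mJ)$. By Lemma 22, it must reject with probability at least $2/3-o(1)$. Hence
$$q=\Omega(mJ/\kappa)=\Omega(\log(N)\log\log(N)/\varepsilon).$$
This proves Theorem 4. ∎

*Proof of Corollary 6.* For the lower bound, take $N=2^n$ in the construction above, adding an irrelevant variable if $n=2m+2$. Lemma 22 bounds the standard distance, and a standard-model tester simply draws no samples. So the same proof applies.

For the upper bound, let a probe query both endpoints of a uniform edge in direction $i$, and normalize $a_i$ and $\mu_i$ by $2^{n-1}$. If $f$ has standard distance at least $\varepsilon$ from unateness, Fact 7 gives $\sum_i\mu_i\ge\varepsilon$. By the proof of Lemma 15, ScaleTest$(2,\varepsilon/2)$ with $U=[n]$ finds a violation with probability at least $0.98$. It makes $O(n\log(n)/\varepsilon)$ queries. ∎

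### 7.2 Adaptive testers: Proof of Theorem 5

**Fact 24 ([KS92, Raz92]).** Alice and Bob each hold a subset of an $r$-element universe. Deciding whether the subsets are disjoint requires $\Omega(r)$ bits of communication, even with shared randomness and any fixed error probability below $1/2$.

Constants in this subsection may depend on $\alpha$. Choose $\rho\in(0,1/2)$ whose binary entropy $H_2(\rho)$ exceeds $\alpha$. Let $m$ be the largest integer with $\binom m{\lfloor\rho m\rfloor}^2\le N$. Put $t=\lfloor\rho m\rfloor$ and $\Gamma=\binom mt$.

Increasing $m$ by one changes this binomial coefficient by at most a constant factor, so $\Gamma^2=\Theta(N)$. Also $\log N=2m(H_2(\rho)+o(1))$. Hence $m=\Theta(\log N)$, and $2m\le n$ for large $N$.

Let $k$ be a positive integer with $4k\le\Gamma$, to be chosen below. Partition the layer $\{x\in\{0,1\}^m:|x|=t\}$ into parts $X_{j,a,b}$, for $j\in[k]$ and $a,b\in\{0,1\}$, each of size at least $\Gamma/(8k)$.

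Alice holds $A_1,\dots,A_k\subseteq[m]$ and Bob holds $B_1,\dots,B_k\subseteq[m]$. Deciding whether $A_j\cap B_j=\emptyset$ for all $j$ is disjointness on $km$ elements. Let $\chi_A(y)=\bigoplus_{i\in A}y_i$, and define the integer
$$\Phi_{j,a,b}(y)=|y|+(a\oplus\chi_{A_j}(y))+(b\oplus\chi_{B_j}(y)).$$
For $x,y\in\{0,1\}^m$, set
$$f(x,y)=\begin{cases}\mathbf 1[\,|y|\le t\,]&\text{if }|x|<t,\\ \mathbf 1[\,\Phi_{j,a,b}(y)\le t\,]&\text{if }x\in X_{j,a,b},\\0&\text{if }|x|>t.\end{cases}$$

**Lemma 25.** Let $\mathcal L=\{x\in\{0,1\}^m:|x|\le t\}$.

1. $f^{-1}(1)\subseteq\mathcal L\times\mathcal L$, and both sets have size $\Theta(N)$.
2. If $A_j\cap B_j=\emptyset$ for all $j$, then $f$ is unate.
3. Otherwise $f$ has relative distance at least $c_1/k$ from unateness, for a constant $c_1>0$.

*Proof.* The inclusion in item 1 holds because $\Phi_{j,a,b}(y)\ge|y|$. For $1\le r\le t$ we have $\binom m{r-1}/\binom mr\le\rho/(1-\rho)<1$, so $|\mathcal L|=O(\Gamma)$. Conversely, $f=1$ on the $\Omega(\Gamma^2)$ points with $|x|=t$ and $|y|=t-2$.

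For item 2, $f$ is always non-increasing in $x$, again because $\Phi_{j,a,b}(y)\ge|y|$. Raising a bit of $y$ increases $|y|$ by one. By disjointness, it changes at most one of the two parity terms. So $\Phi_{j,a,b}$ does not decrease, and $f$ is non-increasing in $y$.

For item 3, let $i\in A_j\cap B_j$. Take any $y$ with $|y|=t-1$ and $y_i=0$. For one choice of $(a,b)$, both parity terms equal 1 at $y$. Raising $y_i$ then moves $\Phi_{j,a,b}$ from $t+1$ to $t$, so $f$ increases. For another choice both terms equal 0. Then $\Phi_{j,a,b}$ moves from $t-1$ to $t+2$, so $f$ decreases.

Thus the direction of $y_i$ has at least
$$\frac{\Gamma}{8k}\binom{m-1}{t-1}=\Omega(N/k)$$
edges of each orientation. These edges are vertex-disjoint. Every unate function differs from $f$ on an endpoint of each edge of one of the two orientations. Item 3 now follows from item 1. ∎

Choose $\varepsilon_0\le c_1$ and $k=\lfloor c_1/\varepsilon\rfloor$. Since $\varepsilon\ge N^{-1/3}$ and $\Gamma=\Theta(\sqrt N)$, we have $4k\le\Gamma$ for large $N$.

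Alice and Bob can simulate any tester making $q$ calls, using shared randomness for its coins. To evaluate $f(x,y)$, they exchange at most the two bits $\chi_{A_j}(y)$ and $\chi_{B_j}(y)$. To produce a sample, they evaluate $f$ at shared uniform points of $\mathcal L\times\mathcal L$ until they find a satisfying one. The result is uniform on $f^{-1}(1)$, and by Lemma 25 it takes $O(1)$ evaluations in expectation.

The expected communication is therefore $O(q)$ on every input. Stopping at 100 times this bound gives a protocol for disjointness on $km$ elements with $O(q)$ bits and error at most $1/3+1/100$. By Fact 24,
$$q=\Omega(km)=\Omega(\log(N)/\varepsilon).\qquad∎$$

## References

- [BB16] A. Belovs and E. Blais. A polynomial lower bound for testing monotonicity. STOC 2016.
- [BBM12] E. Blais, J. Brody and K. Matulef. Property testing lower bounds via communication complexity. *Computational Complexity* 21, 2012.
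- [BCPRS17] R. Baleshzar, D. Chakrabarty, R. K. S. Pallavoor, S. Raskhodnikova and C. Seshadhri. A lower bound for nonadaptive, one-sided error testing of unateness of Boolean functions over the hypercube. arXiv:1706.00053.
- [BCPRS20] R. Baleshzar, D. Chakrabarty, R. K. S. Pallavoor, S. Raskhodnikova and C. Seshadhri. Optimal unateness testers for real-valued functions: adaptivity helps. *Theory of Computing* 16(3), 2020.
- [BKR24] H. Black, I. Kalemaj and S. Raskhodnikova. Isoperimetric inequalities for real-valued functions with applications to monotonicity testing. *Random Structures & Algorithms*, 2024. Theorem numbering as in arXiv:2011.09441.
- [CCCPS25] M. Chen, X. Chen, H. Cui, W. Pires and J. Stockwell. Boolean function monotonicity testing requires (almost) $n^{1/2}$ queries. arXiv:2511.04558.
- [CDH+25] X. Chen, A. De, Y. Huang, Y. Li, S. Nadimpalli, R. A. Servedio and T. Yang. Relative-error monotonicity testing. SODA 2025.
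- [CE67] T. Cover and B. Efron. Geometrical probability and random points on a hypersphere. *Annals of Mathematical Statistics* 38, 1967.
- [CPP+26] X. Chen, D. Palit, K. Peshawaria, W. Pires, R. A. Servedio and Y. Zhang. Relative-error unateness testing. ICALP 2026; arXiv:2510.21589.
- [CS16] D. Chakrabarty and C. Seshadhri. A $\tilde O(n)$ non-adaptive tester for unateness. arXiv:1608.06980.
- [CW19] X. Chen and E. Waingarten. Testing unateness nearly optimally. STOC 2019.
- [CWX17] X. Chen, E. Waingarten and J. Xie. Beyond Talagrand functions: new lower bounds for testing monotonicity and unateness. STOC 2017.
- [GGLRS00] O. Goldreich, S. Goldwasser, E. Lehman, D. Ron and A. Samorodnitsky. Testing monotonicity. *Combinatorica* 20, 2000.
- [HLW94] D. Haussler, N. Littlestone and M. Warmuth. Predicting $\{0,1\}$-functions on randomly drawn points. *Information and Computation* 115, 1994.
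- [KMS18] S. Khot, D. Minzer and M. Safra. On monotonicity testing and Boolean isoperimetric-type theorems. *SIAM Journal on Computing* 47, 2018.
- [KS92] B. Kalyanasundaram and G. Schnitger. The probabilistic communication complexity of set intersection. *SIAM Journal on Discrete Mathematics* 5, 1992.
- [PRW22] R. K. S. Pallavoor, S. Raskhodnikova and E. Waingarten. Approximating the distance to monotonicity of Boolean functions. *Random Structures & Algorithms* 60, 2022.
- [Raz92] A. Razborov. On the distributional complexity of disjointness. *Theoretical Computer Science* 106, 1992.
- [Tal96] M. Talagrand. How much are increasing sets positively correlated? *Combinatorica* 16, 1996.
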